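# Soft Equilibria of FTRL-ORW: An Exact Tractability Threshold for Imperfect Information Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

FTRL-ORW (Meng et al. 2023) learns in two-player zero-sum imperfect information extensive-form games by letting each player compute a maximum-entropy response to the opponent. Its regularizer is weighted by the opponent's reach probabilities, so the regularized game is no longer zero-sum. We ask when the equilibrium of this regularized game, the *soft equilibrium*, is still unique and efficiently computable, and we find the exact boundary. Suppose that the players alternate for at most $K$ moves with at most $n$ actions per move, while chance moves and information sets are unrestricted. If $n^K<34(n+1)$, the soft equilibrium is unique at every temperature and can be approximated in polynomial time. Otherwise, at every sufficiently small fixed temperature, uniqueness fails and approximation is PPAD-complete. The threshold follows from a dichotomy that covers every move order and every choice of stage-dependent temperatures. As a special case, logit agent quantal response equilibria of two-move zero-sum games are tractable with 34 actions and PPAD-complete with 35.

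## Introduction

Entropy regularization is a standard tool for solving zero-sum imperfect information extensive-form games (IIEFGs). With a classical dilated distance-generating function (DGF), the regularized game is a strictly convex-concave saddle-point problem. It has one solution, which convex optimization finds efficiently.

Meng et al. (2023) replace the classical weights by the probability that the opponent and chance reach each information set (infoset). The resulting *Opponent Related Dilated DGF (ORD-DGF)* can be estimated from sampled trajectories, and each step of their algorithm FTRL-ORW becomes a maximum-entropy reinforcement learning problem. This choice has a side effect. Each player now influences how much entropy the other collects, so the regularized game is general-sum. The convergence guarantee for FTRL-ORW concerns the unregularized game and does not describe the regularized one. We therefore ask: *in exactly which games does ORD-DGF still define a unique and efficiently computable equilibrium?*

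Our first contribution is a dichotomy. Fix the order of moves, the number of actions at each stage, and the relative temperatures of the stages. If a certain quadratic form is nonnegative on all trees of this shape, the equilibrium is unique and computable in polynomial time. If the form is negative on even one tree, however slightly, the problem is PPAD-complete.

Our second contribution is to determine the sign of this form for all alternating games with a common temperature. The tractable cases are exactly those with $n^K<34(n+1)$:

| Number of moves $K$ | 2 | 3 | 4 | 5 or 6 | 7 or more |
|---|---|---|---|---|---|
| Largest tractable number of actions $n$ | 34 | 6 | 3 | 2 | 1 |

Each class contains arbitrarily large games, because chance moves are unrestricted. Finally, we show that stage-dependent temperatures restore tractability at every depth, and that they must span a range exponential in the depth to do so.

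## Related Work

We group earlier work by what the regularizer does to the zero-sum structure, and then list the tools we borrow.

**Regularization That Keeps the Game Zero-Sum** Logit equilibria of zero-sum matrix games are unique (Hofbauer and Hopkins 2005). Dilated DGFs with fixed weights (Hoda et al. 2010) extend this setting to IIEFGs (Ling, Fang, and Kolter 2018; Sokota et al. 2023). Perolat et al. (2021) and Liu, Farina, and Ozdaglar (2025) use regularizers weighted by both players' reach, and obtain a zero-sum game by charging each player for the opponent's bonus. A player who maximizes only its own entropy, as in FTRL-ORW, does not solve that game.

**Agent Quantal Response** McKelvey and Palfrey (1998) introduced the logit *agent quantal response equilibrium (AQRE)*, in which every infoset plays a softmax of its conditional action values. It coincides with the soft equilibrium when each player moves once. Sokota et al. (2023) report empirical convergence to AQREs. We know of no published result that locates the boundary of uniqueness or tractability for either concept.

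**Tools** Monotonicity as a route to uniqueness goes back to Rosen (1965). Our algorithm uses a theorem of Zhang et al. (2025), and our reduction starts from Pure-Circuit (Deligkas et al. 2022). The idea of turning a barely active element into a one-way amplifier comes from circuit theory (Mason 1954). Our recursion follows the Bellman-function method for martingale inequalities (Burkholder 1984). Lemma 2 extends the maximization of the variance of surprisal by Reeb and Wolf (2015). Regularizers weighted by the opponent also appear in Sherman (2017). Depth-dependent weights and learning rates appear in Hoda et al. (2010) and Liu, Farina, and Ozdaglar (2025).

## Preliminaries

This section fixes the notation for games and then defines the equilibrium problem. All logarithms are natural, and $0\log 0=0$.

### Extensive-Form Games

**IIEFGs** A game is a finite tree with perfect recall, played by the min player $0$, the max player $1$, and chance. Chance probabilities are positive and payoffs lie in $[-1,1]$. The infosets of player $i$ form the set $\mathcal I_i$. We write $\sigma(a|h)$ for the probability of action $a$ at node $h$, and $ha$ for the resulting child.

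**Sequence-Form Strategy** A sequence is either empty or an infoset-action pair $Ia$. The parent sequence of $I$ is $\rho_I$. The players' sequence-form strategy sets are $\mathcal X$ and $\mathcal Y$, and the expected payoff is $\langle x,\mathbf Ay\rangle$. Node $h$ is reached with probability $c[h]x[h]y[h]$, where the factors belong to chance and to the two players. A profile is *fully mixed* if all its coordinates are positive. A *direction* is a pair $(\xi,\zeta)$ of vectors parallel to the affine hulls of $\mathcal X$ and $\mathcal Y$.

**Schedules** A *schedule* $\mathcal S$ is a list of stages $k=1,\dots,K$. Stage $k$ has a player $i_k$, an action bound $n_k$, and a rational weight $w_k>0$. A game *follows* $\mathcal S$ if its infosets are labelled by stages so that:

- an infoset with label $k$ belongs to $i_k$ and has at most $n_k$ actions;
- labels strictly increase along every path.

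Stages may be skipped, and chance may move anywhere. We write $w_I$ or $w_h$ for the weight of the stage of an infoset or node. In the schedule $\mathrm{Alt}(K,n)$ the players alternate, starting with player $0$, and all stages have $n_k=n$ and $w_k=1$.

### Opponent-Related Regularization

**ORD-DGF** The min player's regularizer is

$$R_0(x,y)=\sum_{I\in\mathcal I_0}w_I\Big(\sum_{h\in I}c[h]y[h]\Big)\sum_a x_{Ia}\log\frac{x_{Ia}}{x_{\rho_I}},\tag{1}$$

and $R_1$ is defined symmetrically. With unit weights this is the ORD-DGF of Meng et al. (2023). At temperature $\omega>0$, the players minimize the costs

$$f_0=\langle x,\mathbf Ay\rangle+\omega R_0,\qquad f_1=-\langle x,\mathbf Ay\rangle+\omega R_1.\tag{2}$$

Without its mutation term, iteration $t$ of FTRL-ORW with step size $\eta$ minimizes $f_i$ against the opponent's average strategy, with $\omega=1/(t\eta)$.

**Soft Equilibrium** A *soft equilibrium* is a Nash equilibrium of (2). Equivalently, it is a rest point of this iteration when the temperature is held fixed. One exists, because each cost is continuous and is convex in its player's strategy (Rosen 1965).

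The problem $\mathrm{SoftEq}(\mathcal S)$ takes a labelled game with rational data that follows $\mathcal S$, together with rationals $\omega,\varepsilon>0$ in binary. It asks for a profile at which neither player can lower its cost by more than $\varepsilon$.

## A Dichotomy for Soft Equilibria

In this section we first compute the curvature of ORD-DGF. We then state that its sign decides both uniqueness and complexity. The proofs are in the Appendix.

### The Curvature of ORD-DGF

Let $F=(\nabla_xf_0,\nabla_yf_1)$. At a fully mixed profile, differentiate $F$ along a direction $(\xi,\zeta)$ and take the inner product with that direction. The payoff terms cancel, and the result is $\omega Q$, where

$$Q=\partial_\xi^2R_0+\partial_\zeta^2R_1+\partial_\xi\partial_\zeta(R_0+R_1).$$

Thus $Q$ depends on neither the payoffs nor the temperature.

Define the players' *scores* at node $h$ as $\alpha(h)=\xi[h]/x[h]$ and $\beta(h)=\zeta[h]/y[h]$. Both vanish at the root. A score changes only when its owner moves, and the change has conditional mean zero.

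Along $\xi$, the innermost sum in (1) has first derivative $\sum_a\xi_{Ia}\log(x_{Ia}/x_{\rho_I})$ and second derivative $\sum_ax_{Ia}(\xi_{Ia}/x_{Ia}-\xi_{\rho_I}/x_{\rho_I})^2$. The weight in front of it is linear in $y$. Therefore

$$Q=\mathbb E\sum_{(h,a)}w_h\Big[(\alpha(ha)-\alpha(h))^2+(\beta(ha)-\beta(h))^2+\alpha(ha)\beta(ha)\log\sigma(a|h)\Big],\tag{3}$$

where the sum runs over the players' moves on a random play.

The processes $\alpha$, $\beta$ and $\alpha\beta$ are martingales, since only one score changes at a time. With unit weights, (3) therefore reduces to an expectation at the final leaf $h$:

$$Q=\mathbb E\big[\alpha(h)^2+\beta(h)^2+\alpha(h)\beta(h)\log(x[h]y[h])\big].\tag{4}$$

We call a schedule *monotone* if $Q\ge0$ for every game that follows it, every fully mixed profile, and every direction.

### Monotone Schedules

For a monotone schedule, $F$ is a monotone operator for all payoffs. This suffices for both uniqueness and efficient computation.

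**Proposition 1** *If $\mathcal S$ is monotone, every game that follows $\mathcal S$ has exactly one soft equilibrium at each temperature. Moreover, $\mathrm{SoftEq}(\mathcal S)$ is solvable in polynomial time.*

### Why Negative Curvature Causes Hardness

Suppose that some tree has $Q<0$. With suitable zero-sum payoffs, it acts as an amplifier. The max player reacts to a small displacement of the min player, and this reaction moves the min player in a second copy of the tree by a slightly larger amount. Chains of copies then restore Boolean signals, and a network of copies simulates a circuit. The copies can be connected without adding stages or actions.

**Proposition 2** *If $\mathcal S$ is not monotone, then $\mathrm{SoftEq}(\mathcal S)$ is PPAD-complete. There is also a constant $\omega_0>0$ such that, for every fixed rational $\omega\in(0,\omega_0]$:*

1. *the problem is PPAD-hard at temperature $\omega$, with $1/\varepsilon$ linear in the size of the game;*
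2. *some game that follows $\mathcal S$ has more than one soft equilibrium at temperature $\omega$.*

## The Exact Threshold

In this section we first decide which alternating schedules are monotone. We then consider stage-dependent temperatures. The proofs are in the Appendix.

### A Common Temperature

Equation (4) suggests how to make $Q$ negative. After the first move, the second player should choose between one likely leaf and many unlikely ones. The schedule $\mathrm{Alt}(K,n)$ has room for $\lfloor n^K/(n+1)\rfloor$ unlikely leaves in this construction, and 34 of them suffice. The main work is to show that no other tree crosses the threshold earlier.

**Proposition 3** *For $K,n\ge2$, the schedule $\mathrm{Alt}(K,n)$ is monotone if and only if*

$$n^K<34(n+1).\tag{5}$$

*Hence Proposition 1 applies when (5) holds, and Proposition 2 applies when it fails. The same criterion holds if the action bound of the first stage is replaced by any integer $n_1\ge2$.*

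When $K=2$, each cost in (2) separates over its player's infosets. The optimal strategy at an infoset is then the softmax of its conditional action values, so soft equilibria are logit AQREs.

**Corollary** *Consider zero-sum games in which one player moves and the other then responds, with arbitrary chance moves and private information. If the responder has at most 34 actions per infoset, the logit AQRE is unique and can be approximated in polynomial time. With 35 actions, uniqueness fails and the problem is PPAD-complete, even if the first player's choices are binary.*

The positive part covers zero-sum signaling games with any number of types and messages.

### Stage-Dependent Temperatures

A common temperature fails from seven moves on, even with binary actions. Lowering the temperature at later stages repairs this, but the required range of temperatures is large.

**Proposition 4** *Let the players alternate for $K$ stages with action bound $n\ge2$ and weights $w_1,\dots,w_K$.*

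1. *If $w_{k+1}\le w_k/(2+\log n)^2$ for all $k<K$, the schedule is monotone.*
2. *If the schedule is monotone, then $\max_kw_k/\min_kw_k\ge K^{-1}(1+\tfrac12\log n)^{\lfloor(K-1)/2\rfloor}$.*

## Conclusions

We have determined when opponent-related entropy regularization preserves the tractability of zero-sum IIEFGs. Every schedule gives either unique, efficiently computable soft equilibria or a PPAD-complete problem. For alternating play at a common temperature, the first case holds exactly when $n^K<34(n+1)$.

These results concern the regularized equilibrium itself. They are consistent with the guarantee of Meng et al. (2023), since approximate equilibria of the unregularized game are easy to compute on both sides of the threshold. Our polynomial-time algorithm uses the ellipsoid method. We have not determined whether fixed-temperature FTRL-ORW converges throughout the monotone range.

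## Appendix

### Proof of Proposition 1

Write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Since $Q\ge0$, the operator $F$ is monotone on the fully mixed profiles.

**Every soft equilibrium is fully mixed.** Otherwise some node reached with positive probability has an action of probability zero. Let its owner mix in a fraction $\gamma$ of the uniform strategy. Each term of the owner's cost is convex and bounded, so it increases by at most $O(\gamma)$. The term of the unused action decreases by $\Omega(\gamma\log(1/\gamma))$. For small $\gamma$ this deviation is profitable.

**Uniqueness.** The equilibria are therefore the fully mixed zeros of $F$, after projecting $F$ onto the space of directions. By monotonicity and continuity, a fully mixed $z$ is such a zero exactly when $\langle F(z'),z'-z\rangle\ge0$ for all fully mixed $z'$. Hence the equilibrium set is convex.

If it contained two points, the projected operator would vanish on the segment between them. This operator is real analytic, so it would vanish on the whole open chord through them. The equilibrium set is closed, so it would contain an endpoint of the chord. That endpoint is not fully mixed, a contradiction.

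**Computation.** Let $\mathcal Z_\gamma=(1-\gamma)\mathcal Z+\gamma z^{\rm unif}$, where $z^{\rm unif}$ is the uniform profile. Choose $\gamma$ so that $\gamma$ times the range of either cost is at most $\varepsilon/2$. By convexity of each cost in its player's strategy, it suffices to find $\bar z\in\mathcal Z_\gamma$ with

$$\langle F(\bar z),\bar z-z\rangle\le\varepsilon/2\quad\text{for all }z\in\mathcal Z_\gamma.\tag{6}$$

On $\mathcal Z_\gamma$, the norm of $F$ and its Lipschitz constant $L_F$ have polynomial bit length. Replace the logarithm by a rational piecewise-linear interpolant on an exponentially fine grid. This gives a polynomial-time computable Lipschitz map $\tilde F$ that approximates $F$ to any prescribed polynomial number of bits.

We use the constant-deviation case of Zhang et al. (2025, Theorem 4.1). Given a rational polytope and a polynomial-time computable map $G$ on it with $\|G\|\le B$, one can compute a finitely supported distribution $\mu$ on the polytope such that $\mathbb E_{z'\sim\mu}\langle G(z'),z'-z\rangle\le\varepsilon'$ for all $z$ in it. The time is polynomial in the description of the polytope and in $\log(B/\varepsilon')$.

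Apply this to a sufficiently accurate $\tilde F$, and let $\bar z$ be the mean of $\mu$. Monotonicity of $F$ gives $\langle F(z),\bar z-z\rangle\le2\varepsilon'$ for all $z\in\mathcal Z_\gamma$. Using this at $\bar z+\theta(z-\bar z)$, for $0<\theta\le1$, yields

$$\langle F(\bar z),\bar z-z\rangle\le2\varepsilon'/\theta+\theta L_F\operatorname{diam}(\mathcal Z)^2.$$

Suitable $\theta$ and $\varepsilon'$ of polynomial bit length give (6). ∎

### Proof of Proposition 2

**Membership in PPAD.** The reduction to (6) and the construction of $\tilde F$ did not use monotonicity. A sufficiently accurate approximate fixed point of $z\mapsto\operatorname{Proj}_{\mathcal Z_\gamma}(z-\tilde F(z))$ satisfies (6). Finding a point with small fixed-point residual is in PPAD for polynomially computable, polynomially continuous self-maps of rational polytopes (Etessami and Yannakakis 2010, Proposition 2.2). This map is of that kind.

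For hardness we first isolate a piecewise-linear problem. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Lemma 1** *For each fixed $g>1$ there is $\eta>0$ such that the following problem is PPAD-hard. The input is a vector $b\in\{0,\pm\frac12,-1\}^N$ and a matrix $J\in\{0,\pm1\}^{N\times N}$ with pairwise orthogonal rows and at most two nonzero entries in each row and column. The task is to find $s\in[-1,1]^N$ and $t\in\mathbb R^N$ such that, for all $j$,*

$$\big|s_j-\operatorname{clip}\big((Jt)_j+2gb_j\big)\big|\le\eta,\qquad\big|t_j-2gs_j+(J^\top s)_j\big|\le\eta.\tag{7}$$

*Proof.* Set $3\eta=\min\{1/50,(g-1)/10\}$. Let $D_j$ be the number of nonzero entries in row $j$, so that $JJ^\top=\operatorname{diag}(D_j)$. Put $p_j=2g((Js)_j+b_j)$. Eliminating $t$ from (7) gives $|s_j-\operatorname{clip}(p_j-D_js_j)|\le3\eta$. The function $r\mapsto r-\operatorname{clip}(p_j-D_jr)$ has slope at least one and vanishes at $\operatorname{clip}(p_j/(1+D_j))$. Hence

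$$\Big|s_j-\operatorname{clip}\Big(\frac{2g\,((Js)_j+b_j)}{1+D_j}\Big)\Big|\le3\eta.\tag{8}$$

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al. 2022, Theorem 2.1). Each node of an instance is the output of exactly one gate, and each gate involves three distinct nodes. One must assign values in $\{0,1,\bot\}$ subject to two rules:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

By copying values through trees of PURIFY gates, we may assume that each node feeds at most one gate.

Let $e_u$ denote the unit vector of coordinate $u$. We build $J$ and $b$ as follows.

- A NOR gate with inputs $u,v$ gets one output coordinate, with row $-e_u-e_v$ and offset $-1$.
- A PURIFY gate with input $u$ gets a coordinate $o$ with zero row and zero offset. It also gets two output coordinates, with rows $e_u\pm e_o$ and offsets $\pm\frac12$.
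- Each output coordinate is followed by a chain of $\lceil10/(g-1)\rceil$ coordinates. Each has zero offset and row $e_i$, where $i$ is its predecessor. The end of the chain represents the output node.

The rows are orthogonal and the sparsity condition holds. Decode a node as $1$ if its coordinate is at least $0.9$, as $0$ if it is at most $-0.9$, and as $\bot$ otherwise.

By (8), up to an error of $0.02$, a NOR output equals $\operatorname{clip}(-\frac{2g}3(s_u+s_v+1))$. The PURIFY outputs equal $\operatorname{clip}(\frac{2g}3(s_u\pm s_o\pm\frac12))$ up to the same error, and $|s_o|\le0.02$. Whenever a rule prescribes a value, the output coordinate therefore has the correct sign and magnitude at least $1/5$. Also, at least one output of each PURIFY gate has magnitude at least $1/5$.

Along a chain, a coordinate of magnitude $r\ge1/5$ is followed by one of the same sign and magnitude at least $\min\{0.98,\,r+(g-1)/10\}$. The end of such a chain has magnitude at least $0.9$, so all gates are satisfied. ∎

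**The amplifier.** Fix a game $\Gamma$ that follows $\mathcal S$, a fully mixed profile $z^\circ=(x^\circ,y^\circ)$, and a direction $(\xi,\zeta)$ with $Q<0$. Derivatives below are taken at $z^\circ$. By (3), both $\xi$ and $\zeta$ are nonzero, and so $\partial^2_\xi R_0$ and $\partial^2_\zeta R_1$ are positive. Rescale $\xi$ and $\zeta$ so that both equal $1$, and put $m_i=\partial_\xi\partial_\zeta R_i$. The original inequality $Q<0$ and the AM-GM inequality give

$$m_0+m_1=-2g\quad\text{with }g>1.$$

For now we take $\omega=1$, allow arbitrary payoffs, and let the chance node at the root have unnormalized weights.

**Adding payoff terms.** Let $q$ be a sequence of player $0$ and $q'$ a sequence of player $1$. A *probe* for $(q,q')$ is a path that visits the infosets along $q$ and $q'$ in the order of their stages. Any action that leaves the path ends the game with payoff zero. Each player sees only a prefix of its own sequence, so perfect recall and the schedule are preserved.

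Attach the probe to the root with weight $\kappa$, and give its final leaf the payoff $p/\kappa$. This adds $p\,x_qy_{q'}$ to the expected payoff. It changes each regularizer by at most $\kappa\sum_kw_k\log n_k$. Since sequences may be empty, probes can add any bi-affine payoff function.

**The game.** Given $(J,b)$, attach $N$ copies of $\Gamma$ to the root, with weight one, zero payoffs and separate infosets. Let $(x^j,y^j)$ be the strategies in copy $j$. For a small constant $\tau>0$, consider the segments of fully mixed strategies

$$S_0=\{x^\circ+\tau s\xi:|s|\le1\},\qquad S_1=\{y^\circ+\tau t\zeta:|t|\le2g+2\}.$$

Extend the parameters $s$ and $t$ to affine functions of the strategies, and write $s_j=s(x^j)$ and $t_j=t(y^j)$. Using probes, add the payoff

$$\Phi=\sum_j\Big[-\tau(\partial_\xi R_0)s_j+\tau(\partial_\zeta R_1)t_j-\tau^2s_j\big(m_0t_j+(Jt)_j+2gb_j\big)\Big].$$

Suppose that all strategies lie on the segments, and count only $\Phi$ and the regularizers of the copies. By Taylor's theorem, the parts of the two costs that depend on $s_j$ and on $t_j$ are, up to $O(\tau^3)$,

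$$\tau^2\Big[\tfrac12s_j^2-s_j\big((Jt)_j+2gb_j\big)\Big]\quad\text{and}\quad\tau^2\Big[\tfrac12t_j^2-t_j\big(2gs_j-(J^\top s)_j\big)\Big].\tag{9}$$

Their minimizers on the segments are the target values in (7).

It remains to keep the strategies near the segments. Choose finitely many affine functions $\ell$ that are nonpositive on $S_0$ and satisfy $\operatorname{dist}(x,S_0)\le\sum_\ell\max\{\ell(x),0\}$. For each $j$ and $\ell$, give player $1$ a new binary infoset, which we call a *guard*. A suitable stage exists because $\zeta\ne0$. If $r$ is the probability of the guard's first action, use probes to add $L\,r\,\ell(x^j)$ to the payoff, where $L$ is a large constant. Symmetrically, give player $0$ guards for each $y^j$.

**Soundness.** Consider a profile at which no player can gain more than $\varepsilon_0$. A deviation within one copy, or within the guards of one copy, affects $O(1)$ probes. If we ignore the regularizers of the probes, such a deviation gains at most $\varepsilon_1=\varepsilon_0+O(\kappa)$.

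The guards of $x^j$ therefore collect at least $L\operatorname{dist}(x^j,S_0)-\varepsilon_1$. They collect at most zero if player $0$ replaces $x^j$ by a point of $S_0$. Let $\varphi_j(x)$ be $R_0(x,y^j)$ plus the terms of $\Phi$ that involve $s_j$, evaluated at $x^j=x$. Then

$$\varphi_j(x^j)+L\operatorname{dist}(x^j,S_0)\le\min_{x\in S_0}\varphi_j(x)+2\varepsilon_1.\tag{10}$$

The analogous inequality holds for $y^j$.

For fixed $\tau$, each $\varphi_j$ is one of finitely many continuous functions of $x$ and at most three of the $y^i$. These functions are bounded and uniformly continuous, independently of $N$. By (10), all strategies are within $O(1/L)$ of their segments. Choose $L$ so large that projecting all strategies onto the segments changes each of these functions by at most $\tau^3$. Then choose $\kappa$ and $\varepsilon_0$ so that $\varepsilon_1\le\tau^3$.

The projected parameters now minimize the brackets in (9) up to $O(\tau)$. By strong convexity they satisfy (7) with error $O(\sqrt\tau)$. The implied constant depends only on $\Gamma$, $z^\circ$ and the direction, so we can fix $\tau$ at the outset to make this error smaller than $\eta$.

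The construction has size $O(N)$ and uses finitely many distinct payoff coefficients. Rounding them to rationals adds an arbitrarily small amount to $\varepsilon_1$. All payoffs are bounded by a constant $1/\omega_0$. For $\omega\le\omega_0$, multiply the payoffs by $\omega$ and normalize the root weights. This gives a valid instance at temperature $\omega$ with $\varepsilon=\Theta(1/N)$, and proves part 1.

**Multiple equilibria.** Add to $\Gamma$ one probe for every pair of sequences, with weights so small that $Q$ stays negative. Every bi-affine payoff is now realizable on this fixed tree. Let $F^\circ=(\nabla_xR_0,\nabla_yR_1)$ for this tree, and put $z_r=z^\circ+\tau(\xi,r\zeta)$.

For small $\tau$, the quantity $\langle F^\circ(z_r)-F^\circ(z^\circ),z_r-z^\circ\rangle$ is positive at $r=0$ and negative at $r=1$. Choose $r\in(0,1)$ where it vanishes. Write $z_r-z^\circ=(d_0,d_1)$ and $F^\circ(z_r)-F^\circ(z^\circ)=(G_0,G_1)$.

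Both $d_0$ and $d_1$ are nonzero, and $-\langle G_0,d_0\rangle=\langle G_1,d_1\rangle$. Hence some matrix $\mathbf B$ satisfies $\mathbf Bd_1=-G_0$ and $\mathbf B^\top d_0=G_1$. With the payoff

$$\langle x-x^\circ,\mathbf B(y-y^\circ)\rangle-\langle\nabla_xR_0(z^\circ),x\rangle+\langle\nabla_yR_1(z^\circ),y\rangle,$$

the operator $F$ at temperature one vanishes at both $z^\circ$ and $z_r$. Scaling the payoffs as before, and decreasing $\omega_0$ if necessary, proves part 2. ∎

### Proof of Proposition 3

**Negative curvature when (5) fails.** We build a perfect-information tree. Player $0$ first chooses between two equally likely actions, with scores $\alpha=\pm1$. Its score never changes again.

After either action, player $1$ moves along a path at stages $2,4,6,\dots$, and the path ends in one distinguished leaf. At stage $k$, one action stays on the path. Each of the other $n-1$ actions enters a complete $n$-ary tree on stages $k+1,\dots,K$, where play is uniform. The number of leaves off the path is

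$$M=(n-1)\sum_{\substack{2\le k\le K\\k\text{ even}}}n^{K-k}=\Big\lfloor\frac{n^K}{n+1}\Big\rfloor\ge34.$$

Let player $1$ give conditional probability $1-q$ to the distinguished leaf and $q/M$ to every other leaf. Varying $q$ gives a direction with $\beta=-\alpha t/(1-q)$ at the distinguished leaf and $\beta=\alpha t/q$ elsewhere, for any real $t$. By (4),

$$Q=1+\frac{t^2}{q(1-q)}-t\log\frac{M(1-q)}q.$$

The minimum over $t$ is $1-\frac14q(1-q)\log^2(M(1-q)/q)$. For $q=0.28$ and $M\ge34$, we have $q(1-q)\log^2(M(1-q)/q)>4.02$. Thus $Q<0$.

**A recursion for the converse.** Every pair $(K,n)$ satisfying (5) is coordinatewise at most one of

$$(2,34),\qquad(3,6),\qquad(4,3),\qquad(6,2).$$

The classes of games are nested, so it suffices to treat these four pairs. Define $U_0=0$ and

$$U_{k+1}(u,v)=\sup\sum_j\pi_j\Big[-(v_j-v)^2+uv_j\log\frac1{\pi_j}+U_k(v_j,u)\Big].\tag{11}$$

The supremum is over positive probability vectors $\pi$ with at most $n$ entries and reals $v_j$ with $\sum_j\pi_jv_j=v$. Here $v$ is the score of the player about to move, and $u$ is the other player's score.

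Taking a single action shows that $U_{k+1}(u,v)\ge U_k(v,u)\ge0$. By induction, $U_k\le U_{k+1}$, and $U_k(ru,rv)=r^2U_k(u,v)$ for $r\ne0$.

Let $G(h)$ be minus the expected contribution to (3) of the moves at or below $h$, conditional on reaching $h$. If only the last $k$ stages occur at or below $h$, then $G(h)$ is at most $U_k$ evaluated at the scores of $h$. This follows by induction on the tree. Chance nodes take averages, player nodes use (11), and skipped stages use $U_{k+1}(u,v)\ge U_k(v,u)$. In particular, $-Q\le U_K(0,0)$.

It is enough to prove

$$U_{K-1}(1,0)\le1.\tag{12}$$

Indeed, (12) implies $U_k(1,0)\le1$ for all $k<K$. Homogeneity and (11) then give $U_k(0,0)=0$ successively for all $k\le K$. The last step does not use the number of actions at the first stage. The example above used only two actions there, so the claim about $n_1$ also follows.

We prove (12) with three lemmas. For a distribution $\pi$, let $H$ and $V$ be the mean and variance of $\log(1/\pi_j)$ under $\pi$.

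**Lemma 2** *For $n\in\{2,3,6\}$, the point $(H,V)$ of any distribution on at most $n$ outcomes lies on or below the polygonal path with vertex list $P_n$, where*

- $P_2$: $(0,0.038),\ (0.072,0.273),\ (0.2,0.44),\ (0.47,0.45),\ (0.694,0)$;
- $P_3$: $(0,0.08),\ (0.21,0.76),\ (0.73,0.78),\ (1.1,0)$;
- $P_6$: $(0,0.09),\ (0.33,1.45),\ (1.17,1.45),\ (1.8,0)$.

*Proof.* Fix a real $s$ and maximize $V-sH$ over the simplex. With $l_j=\log(1/\pi_j)$, the partial derivative in $\pi_j$ is

$$\chi(l_j)=l_j^2-2l_j-(2H+s)(l_j-1).$$

It tends to $+\infty$ as $\pi_j\to0$, so a maximizer is interior. All the values $\chi(l_j)$ are then equal, so $\pi$ takes at most two values.

If it takes two values, then $\chi'(l_j)<0$ at the larger probability. That probability cannot occur twice, because shifting mass between two such coordinates would have second derivative $-2\chi'(l_j)/\pi_j>0$. A maximizer therefore has the form $(1-r,\frac r{n-1},\dots,\frac r{n-1})$ with $0<r\le1-1/n$.

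On this curve put $\theta=\log((n-1)(1-r)/r)$. Then

$$V=r(1-r)\theta^2,\qquad\frac{dH}{dr}=\theta,\qquad\frac{dV}{dH}=(1-2r)\theta-2.$$

The slope $dV/dH$ decreases to $-2$ on $(0,\frac12]$. For $r\ge\frac12$ it lies in $[-2-\frac18\log^2(n-1),\,-2]$, because $2r-1\le\frac12\log\frac r{1-r}$. So the tangent at any $r\le\frac12$ bounds $V$ for all distributions. Likewise $V\le(2+\frac18\log^2(n-1))(\log n-H)$. Rounding coefficients upward gives the following bounds.

| $n$ | Tangent points $r$ | Upper bounds on $V$ |
|---|---|---|
| 2 | $0.005,\ 0.03,\ 0.08$ | $0.0374+3.2404H$; $\ 0.1809+1.2676H$; $\ 0.4247+0.0516H$; $\ 2(\log2-H)$ |
| 3 | $0.01,\ 0.12$ | $0.0766+3.1826H$; $\ 0.7432+0.0411H$; $\ 2.061(\log3-H)$ |
| 6 | $0.01,\ 0.18$ | $0.087+4.0805H$; $\ 1.4418+0.0006H$; $\ 2.324(\log6-H)$ |

In each row, vertices $j$ and $j+1$ of $P_n$ lie on or above line $j$. ∎

Write $[A,C,B]$ for the quadratic form $Au^2+Cuv+Bv^2$.

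**Lemma 3** *Let $n\in\{2,3,6\}$, and suppose $U_k\le[A,C,B]$ with $A<1$. Then*

$$U_{k+1}\le\max_{(H,V)\in P_n}\Big[B+\frac V{4(1-A)},\ C+H,\ A\Big].\tag{13}$$

*Consequently $U_{k+1}\le[A',C',B']$, provided that $B'>A$ and every vertex of $P_n$ satisfies*

$$B+\frac V{4(1-A)}+\frac{(C+H-C')^2}{4(B'-A)}\le A'.\tag{14}$$

*Proof.* Put $\delta_j=v_j-v$, which has mean zero. For a given $\pi$, the sum in (11) is at most

$$Bu^2+(C+H)uv+Av^2+\sum_j\pi_j\Big[-(1-A)\delta_j^2+u\delta_j\Big(\log\frac1{\pi_j}-H\Big)\Big].$$

The last sum is at most $u^2V/(4(1-A))$. The resulting bound is affine in $(H,V)$ and nondecreasing in $V$, so Lemma 2 gives (13). Condition (14) says that $[A',C',B']$ minus each form in (13) is positive semidefinite. ∎

We write $[A,C,B]\to[A',C',B']$ when $B'>A$ and (14) holds. The last step of the recursion needs a sharper bound. For $p>0$ and $q\ge0$, let

$$\Lambda(p,q)=\sup_{r>0}\Big(\log r-pr-\frac qr\Big)=\log\frac{1+\sqrt{1+4pq}}{2p}-\sqrt{1+4pq}.$$

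To a form $[A,C,B]$ we assign, whenever they are defined, the numbers

$$\lambda^+=C+\log(n-1)+\Lambda(1-A,1-B),\qquad\lambda^-=C-\Lambda(1-B,1-A).$$

**Lemma 4** *Let $\lambda$ be real. Suppose that $U_k(u,1)$ is bounded for $u>0$ by a supremum of forms with $\lambda^+\le\lambda$, and for $u\le0$ by a supremum of forms with $\lambda^-\ge\lambda$. Then $U_{k+1}(1,0)\le1$.*

*Proof.* Apply the definition of $\Lambda$ with $r=u$ for $u>0$, and with $r=1/|u|$ for $u<0$. At $u=0$, use $B\le1$. For all $u$, this gives

$$U_k(u,1)\le1+\lambda u+u^2-u\log|u|-\max\{u,0\}\log(n-1).\tag{15}$$

Now let $\sum_j\pi_jv_j=0$ and $m=\sum_j\pi_j\max\{v_j,0\}$. If $m>0$, the numbers $\pi_j|v_j|/m$ form one probability distribution on the indices with $v_j>0$ and another on those with $v_j<0$. Let $H_+$ and $H_-$ be their entropies. At most $n-1$ indices have $v_j>0$, so

$$\sum_j\pi_jv_j\log\frac1{\pi_j}-\sum_j\pi_jv_j\log|v_j|=m(H_+-H_-)\le m\log(n-1).$$

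The same bound is trivial if $m=0$. Substitute it and (15) into (11) at $(u,v)=(1,0)$. All terms cancel except the constant $1$. ∎

It remains to apply Lemma 4 to $U_{K-2}$ in each of the four cases.

**The case $(2,34)$.** Here $U_0=[0,0,0]$ and $\Lambda(1,1)=\log\frac{1+\sqrt5}2-\sqrt5=-1.75485\ldots$ Thus $\lambda^+=\log33+\Lambda(1,1)<1.742$ and $\lambda^->1.754$. Take $\lambda=1.75$.

**The case $(3,6)$.** By (13), $U_1\le\max_{P_6}[V/4,H,0]$. The largest $\lambda^+$ occurs at $(1.17,1.45)$ and is below $1.712$. The smallest $\lambda^-$ occurs at $(0,0.09)$ and exceeds $1.740$. Take $\lambda=1.72$.

**The case $(4,3)$.** We have $[0,0,0]\to[0.33,0.54,0.24]$, since the left side of (14) is at most $0.3267$. By (13),

$$U_2\le\max_{P_3}\,[0.24+V/2.68,\ 0.54+H,\ 0.33].$$

The largest $\lambda^+$ occurs at $(0.73,0.78)$ and is below $1.443$. The smallest $\lambda^-$ occurs at $(0,0.08)$ and exceeds $1.551$. Take $\lambda=1.5$.

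**The case $(6,2)$.** We use two chains:

$$[0,0,0]\to[0.165,0.34,0.19]\to[0.423,0.68,0.3]\to X:=[0.52,1.02,0.6],$$

$$[0,0,0]\to[0.285,0.34,0.11]\to[0.29,0.68,0.5]\to Y:=[1,1.02,0.353].$$

Along the first chain, the left side of (14) is at most $0.1649$, $0.4221$ and $0.5198$. Along the second, it is at most $0.2849$, $0.2890$ and $0.9973$. Hence $U_3\le\min\{X,Y\}$.

For $u\le0$, apply (13) to $X$:

$$U_4\le\max_{P_2}\,[0.6+V/1.92,\ 1.02+H,\ 0.52].$$

The smallest $\lambda^-$ occurs at $(0,0.038)$ and exceeds $1.454$.

For $u>0$, return to (11). Let the two actions have probabilities $q\le\frac12$ and $1-q$, let $v_1$ be the score after the first, and put $\theta=\log((1-q)/q)$. Then

$$\sum_j\pi_jv_j\log(1/\pi_j)=-v\log(1-q)+qv_1\theta.$$

Bound $U_3$ by $X$ after the first action and by $Y$ after the second. The sum in (11) is at most

$$v^2+\big(1.02-\log(1-q)\big)uv+0.353u^2+q\big(uv_1\theta-0.48v_1^2+0.247u^2\big).$$

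Maximizing over $v_1$ bounds this by the form $[A_q,\ 1.02-\log(1-q),\ 1]$, where

$$A_q=0.353+0.247q+q\theta^2/1.92.$$

A node with a single action corresponds to the limit $q=0$.

Put $d=1-2q=\tanh(\theta/2)$. The variance $V=q(1-q)\theta^2=(\theta/2)^2/\cosh^2(\theta/2)$ is at most $d^2$. By Lemma 2 it is also at most $0.45$, so $d\ge\sqrt V\ge1.49V$. Therefore

$$(1-q)(1-A_q)=0.26175+0.3235d+0.06175d^2-V/1.92\ge0.26175.$$

Since $\Lambda(p,0)=-\log p-1$, each of these forms has

$$\lambda^+=0.02-\log\big((1-q)(1-A_q)\big)<1.361.$$

Take $\lambda=1.4$. Lemma 4 now gives (12) in all four cases. ∎

### Proof of Proposition 4

**Part 1.** Define $G(h)$ as in the preceding proof, and put $L=\frac12(2+\log n)^2$. We claim that

$$G(h)\le Lw_k\big(\alpha(h)^2+\beta(h)^2\big)$$

whenever all player nodes at or below $h$ have stage at least $k$. We argue by induction on the tree. Leaves and chance nodes are immediate.

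At a player node of stage $j\ge k$, the children satisfy $G\le\frac12w_j(\alpha^2+\beta^2)$. This holds because $Lw_{j+1}\le w_j/2$ if $j<K$, and $G=0$ at the children if $j=K$. The calculation in the proof of Lemma 3, applied to $[\frac12,0,\frac12]$, gives

$$G(h)\le\tfrac12w_j(1+V+H)\big(\alpha(h)^2+\beta(h)^2\big).$$

Every distribution on at most $n$ outcomes has $H\le\log n$ and $V\le1+\frac14\log^2(n-1)$ (Reeb and Wolf 2015, Theorem 8). Thus $1+V+H\le2L$, and the claim follows from $w_j\le w_k$. Both scores vanish at the root, so $Q\ge0$.

**Part 2.** Put $W_k=\sum_{j\ge k}w_j$ and fix $k\le K-2$. Consider a perfect-information game that starts at stage $k$. At stages $k$ and $k+1$, the mover picks one of two equally likely actions, with scores $\pm1$. If the signs differ, the game ends. If they agree, play continues uniformly through a complete $n$-ary tree, with no further change in the scores. By (3),

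$$Q=w_k+w_{k+1}-\tfrac12(\log n)W_{k+2}.$$

Monotonicity forces $W_k\ge(1+\frac12\log n)W_{k+2}$. Iterating from $k=1$ gives

$$K\max_kw_k\ \ge\ W_1\ \ge\ \big(1+\tfrac12\log n\big)^{\lfloor(K-1)/2\rfloor}\min_kw_k.\qquad∎$$
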